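# An Efficient Polynomial-Time Approximation Scheme for Age-Optimal Scheduling over Partially Observed, Positively Correlated Gilbert–Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information from Internet of Things devices is hard to keep fresh when channels fade in bursts and can be observed only by transmitting. We consider $M$ devices with independent two-state Markov channels that have known parameters and nonnegative correlation. At most $K$ devices may transmit per slot, and the goal is to minimize the total time-average age of information (AoI). We prove that this partially observable restless bandit has an efficient polynomial-time approximation scheme. For every $\varepsilon>0$, a feasible randomized policy within a factor $1+\varepsilon$ of the optimum can be computed in time $C(\varepsilon)$ times a fixed polynomial in the input length. The factor $C(\varepsilon)$ is very large, but nothing is assumed about $M$, $K$, the heterogeneity of the channels, or their mixing times. We also show that Whittle's relaxed lower bound is asymptotically tight, uniformly in the channel memories, when $K$ grows or when the largest square-root bandwidth share of a device vanishes. The second condition allows $K=1$. The main tool is a coupling that executes a feedback policy behind schedule at a small cost, however slowly the channels mix.

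## I. Introduction

Monitoring and control applications in the Internet of Things (IoT) depend on recent information from many devices. The age of information (AoI), the time since the latest delivered update was generated, is a standard measure of freshness [2]. When bandwidth is limited, a scheduler must decide in each slot which devices to serve. If the channels are time-correlated and hidden, each decision also determines what the scheduler learns about them.

Wang et al. [1] formulated this problem for Gilbert–Elliott channels as a partially observable restless multi-armed bandit (RMAB). Since general RMABs are PSPACE-hard [12], they relaxed the per-slot constraint and proposed two index policies. In their simulations, both policies are close to the relaxed lower bound, even with one transmission per slot. No performance guarantee is proved. Two questions therefore remain. Can the true optimum be approached efficiently on every instance? When does the relaxed bound describe that optimum?

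Large-system arguments do not settle these questions. The number $K$ need not be large, a few poor channels may need most of the bandwidth, and the AoI is unbounded. Moreover, the mixing times may be exponential in the input length.

In this paper, we address both questions for the model of [1], with independent, nonnegatively correlated two-state channels and known parameters. Our contributions are as follows.

- We give an efficient polynomial-time approximation scheme for the total AoI under the strict constraint (Theorem 2). It controls a bounded number of devices jointly and handles the others by a linear program or by blind polling. To our knowledge, it is the first approximation scheme for AoI scheduling over partially observed Markov channels.
- Let $p_i$ be the stationary probability that channel $i$ is GOOD, and let $\rho=\max_i p_i^{-1/2}/\sum_jp_j^{-1/2}$. We prove that the optimum is within a factor $1+O(\min\{\rho,1/K\}^{1/49})$ of the relaxed bound (Theorem 1). The bound is not tight in general, so the approximation scheme must go beyond it.
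- We show that a feedback policy can be executed behind schedule at a small loss (Lemma 3). This creates spare slots and resolves collisions without a mixing assumption.

The scheme is a complexity result, and its dependence on $\varepsilon$ is far from practical. We do not use indexability, and we make no claim about the index policies themselves.

Section II reviews earlier work and Section III defines the model. Section IV develops the scheme, Section V contains the longer proofs, and Section VI concludes.

## II. Related Work

### A. Scheduling for AoI Minimization

For channels that are independent across slots, Kadota et al. [3] derived guarantees for randomized, Max-Weight and index policies. Maatouk et al. [4] studied the asymptotic optimality of Whittle's index policy when $K$ grows in proportion to $M$. With reliable channels, the problem is a form of data broadcast, for which Kenyon, Schabanel and Young [5] gave an approximation scheme. We follow them in separating a few important items from many small ones and a negligible remainder.

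### B. Markov Channel

Yao, Bedewy and Shroff [6] treated the AoI of one device on a hidden Gilbert–Elliott channel. Tang et al. [7] treated many devices whose channel states are known before scheduling. For throughput over hidden two-state channels, Liu and Zhao [8] derived Whittle's index, and Ouyang, Eryilmaz and Shroff [9] proved asymptotic optimality under a recurrence condition. Guha, Munagala and Shi [10] gave a $(2+\varepsilon)$-approximation for that objective.

### C. Restless Multi-Armed Bandit

The relaxation is due to Whittle [11]. Weber and Weiss [13] proved asymptotic optimality of his policy under a global attractor condition. The idea of letting real arms follow a simulated relaxed system appears in Hong et al. [14]. Recent results for fully heterogeneous arms [15], [16] assume finite state spaces, a budget proportional to the number of arms, and uniform mixing or ergodicity.

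Our short periodic patterns are related to the approximation scheme for recharging bandits [17]. Grouping actions whose outcomes rarely change the state is the idea behind block-adaptive policies [18].

## III. System Model

There are $M$ devices, and $1\le K<M$. The channel of device $i$ is a stationary Markov chain that stays GOOD with probability $\alpha_i\in(0,1)$ and stays BAD with probability $\beta_i\in(0,1)$. The channels are independent, and $\alpha_i\ge1-\beta_i$.

To *poll* a device is to schedule it in a slot. The poll succeeds if the channel is GOOD, and its outcome is then observed. There are no other observations. The age $\delta_i(t)$ at the end of slot $t$ equals $1$ after a success and $\delta_i(t-1)+1$ otherwise, with $\delta_i(0)=1$.

Policies are causal and may be randomized. The cost of a policy $\pi$ is
$$J(\pi)=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=1}^N\sum_{i=1}^M\delta_i(t).$$
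A policy is *feasible* if it polls at most $K$ devices in every slot. It is *relaxed* if the upper limit of its expected number of polls per slot, averaged over time, is at most $K$. The infima of $J$ over these two classes are denoted by $J^*$ and $J_{\rm rel}$.

Define
$$\lambda_i=\alpha_i+\beta_i-1\in[0,1),\qquad p_i=\frac{1-\beta_i}{1-\lambda_i},\qquad \omega_i=\frac{1-p_i}{1-\beta_i}.$$
Equivalently, in each slot the channel is *refreshed* with probability $1-\lambda_i$, and a refresh draws a new state that is GOOD with probability $p_i$. Note that
$$\frac1{p_i}\le1+\omega_i,\qquad \frac{1-p_i}{1-\lambda_i}=p_i\omega_i.\tag{1}$$

Extend the channels to negative times. Let $A_i(t)$ be one plus the distance from $t$ to the last GOOD slot at or before $t$. Then $\mathbb EA_i=1+\omega_i$, and
$$\delta_i(t)\ge\min\{A_i(t),t+1\},\tag{2}$$
with equality if the device is polled in every slot. We omit the index $i$ when only one device is involved.

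## IV. Approximation Scheme

We first assign a time scale to each device and reduce the problem to one with capped ages. We then build finite models for small groups of devices and combine them into a feasible policy.

In the construction, $\varepsilon$ is a negative power of two below a suitable absolute constant. The notation $O(\cdot)$ hides only absolute constants, and *bounded* means bounded by a computable function of $\varepsilon$. When we condition on *the past*, we include the past states of all channels.

### A. Time Scales

Let
$$S=\sum_ip_i^{-1/2},\qquad \rho_i=\frac{p_i^{-1/2}}S,\qquad \Xi=\sum_i(1+\omega_i)+\frac{S^2}K.$$
Choose a power of two $T_i$ between $1+\omega_i+\rho_i\Xi$ and four times this value. Put
$$T=\sum_iT_i,\qquad z_i=\frac1{p_iT_i},\qquad x_i=\min\{1,KT_i/T\}.$$
Then $\Xi\le T\le8\Xi$. From (1) and $1/p_i=\rho_i^2S^2$, we obtain
$$z_i\le\min\{1,K\rho_i\},\qquad \rho_i\le\frac{8T_i}T,\qquad \frac1{p_ix_i}\le8T_i.\tag{3}$$

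Since $\sum_ix_i\le K$, systematic sampling draws a set of at most $K$ devices that contains each $i$ with probability $x_i$. A *background slot* polls such a set, drawn independently of everything else.

**Lemma 1.** *Suppose that the polls of a device include each slot of an arithmetic progression of step $L$ with probability $x$, independently of each other and of the channel. Then $\delta(t)\le A(t)+W(t)$, where $W\ge0$ and*
$$\mathbb E[W\mid A]\le\frac L{px},\qquad \mathbb E[W^2\mid A]\le L^2\Big(\frac{1+2\omega}{px}+\frac2{(px)^2}\Big).$$

*Proof:* We read the channel backward in time and count returns to the GOOD state. See Section V-A. ∎

**Lemma 2.** $T/72\le J_{\rm rel}\le J^*\le9T$.

*Proof:* The upper bound uses only background slots. The lower bound counts the refreshes that a policy can discover. See Section V-B. ∎

An additive error of $O(\varepsilon)T$ is therefore a relative error of $O(\varepsilon)$.

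### B. Delayed Execution

Set $D_i=\varepsilon^{-5}T_i$. The *capped cost* of device $i$ over $N$ slots is
$$C_i(N)=\sum_{t=1}^N\min\{\delta_i(t),D_i\}.$$
Changing the initial age changes this sum by at most $D_i^2$.

**Definition 1.** A *virtual system* is a copy of the model, with arbitrary initial channel states, run under a policy that need not be feasible. An *execution* makes the $j$th virtual poll of a device, issued for slot $\tau_j$, in a real slot $t_j\ge\tau_j$. It is *admissible* if two conditions hold:

1. For each device, the *lateness* $t_j-\tau_j$ is nondecreasing in $j$.
2. The virtual polls to be made in a real slot are determined by private randomness and by the virtual outcomes of polls made in earlier real slots.

A late poll sees a different channel state, so its outcome cannot simply be passed to the virtual policy. The next lemma supplies a substitute.

**Lemma 3.** *In an admissible execution, the scheduler can generate virtual outcomes from real ones so that the virtual system has exactly its prescribed law and the following hold for each device.*

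*(a) If $\ell$ is the lateness of its last poll with $\tau_j\le N$, or zero if there is none, then*
$$\mathbb EC_i^{\rm real}(N)\le\mathbb EC_i^{\rm virt}(N)+3D_i(T_i+\mathbb E\ell).$$

*(b) If the execution inserts one extra slot after every $L$ virtual slots, then*
$$\mathbb EC_i^{\rm real}(N)\le\big(1+O(L^{-1/2})\big)\mathbb EC_i^{\rm virt}(N)+O(L^{-1/2})T_iN+o(N).$$

*Proof:* We couple the two channels so that they agree after every virtual refresh. See Section V-C. ∎

The error in part (b) does not depend on the cap. This lets us reduce the original problem to the capped one. For a set $I$ of devices, define
$$J^D_I(\pi)=\limsup_{N\to\infty}\frac1N\sum_{i\in I}\mathbb EC_i(N),\qquad U_I=\sum_{i\in I}\mathbb E(A_i-D_i)^++\sum_{i\notin I}(1+\omega_i).$$
The term $U_I$ need not be small, but it does not depend on the policy.

**Lemma 4.** *(a) Every policy satisfies $J(\pi)\ge J_I^D(\pi)+U_I$.*

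*(b) Let $\pi$ be feasible, and let $\pi'$ execute $\pi$ with a background slot inserted after every $\varepsilon^{-2}$ slots. Then $\pi'$ is feasible and*
$$J(\pi')\le(1+O(\varepsilon))J^D_I(\pi)+U_I+O(\varepsilon)T+\sum_{i\notin I}\frac{2\varepsilon^{-2}}{p_ix_i}.$$

*Proof:* Part (a) follows from (2). In part (b), the scheduler ignores the outcomes of background polls. These polls only reduce ages, so Lemma 3(b) bounds the capped costs. Lemma 1 with $L=\varepsilon^{-2}+1$ bounds the ages outside $I$. For $i\in I$, it gives
$$(\delta-D)^+\le(A+W-D)^+\le(A-D)^++\frac{W(A+W)}D.$$
By (3), the last term has mean $O(\varepsilon^{-4}T_i^2/D_i)=O(\varepsilon)T_i$. ∎

### C. Frame Model for Rare Successes

When $p_i$ is small, the relevant horizon may be exponentially long. We replace it by a bounded number of decisions.

Consider $m$ devices over an *episode* of $H$ slots, divided into $F$ *frames* of $h=H/F$ slots. A *pattern* $w$ is a feasible open-loop schedule of $P$ slots for these devices. Its *load* $y(w)$ is its number of polls per slot. Its *yield* for device $i$ is
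$$q_i(w)=\frac1P\sum_k(1-\lambda_i^k),$$
where the sum runs over the gaps $k$ between consecutive polls of $i$ within $w$.

In the *frame model*, one pattern $w$ is chosen for each frame. With probability $p_ihq_i(w)$, device $i$ alone is *reset* in that frame. With the remaining probability, no device is reset. A *frame rule* chooses each pattern deterministically from the earlier sets of reset devices. On real channels, the rule repeats the chosen pattern throughout the frame, and a reset means at least one success in the frame.

**Lemma 5.** *Given $Q\ge1$ and $\zeta\in(0,1)$, one can compute powers of two $F\ge\max\{1/\zeta,Q^2\}$, $P$ and $H_{\min}\ge FP$ with the following properties. Suppose that $H\ge H_{\min}$ is a power of two and that $m$, $K$ and all $p_iH$ are at most $Q$.*

*(a) The runs of a frame rule on real channels and in the model can be coupled so that all resets agree with probability at least $1-\zeta$.*

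*(b) Consider any feasible policy, possibly for a larger system, on any episode. Let $\bar y_f$ be its expected load on the $m$ devices in frame $f$, given the past. Its run can be coupled with a model run of a mixture of frame rules so that, with probability at least $1-\zeta$, all resets agree and $y(w_f)\le\bar y_f+\zeta$ for all $f$.*

*Proof:* Successes within a frame are rare, so only the expected yields matter. See Section V-D. ∎

Let $a_i(f)$ be the distance from frame $f$ to the last frame at or before $f$ in which $i$ is reset, counting frame $0$ as a reset. The *model cost* of device $i$ is $F^{-1}\sum_f\min\{ha_i(f),D_i\}$.

Suppose that the resets agree and the initial age is $1$. The age at the end of frame $f$ is then within $h+1$ of $ha_i(f)$. Inside the frame, the age is at least its final value minus $h$ and at most its initial value plus $h$. Hence the model cost and the capped cost per slot differ by $O(h)$. Both are always at most $H+1$. In either coupling of Lemma 5, each device therefore satisfies
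$$\big|\mathbb E[\text{model cost}]-\mathbb E[\text{capped cost per slot}]\big|=O(\zeta H).\tag{4}$$

### D. Decoupled Devices and the Relaxed Problem

Let $H_i=\varepsilon^{-11}T_i$, so that $D_i^2/H_i=\varepsilon T_i$. Let $g_i$ be the largest power of two not exceeding $\max\{1,\varepsilon^7/z_i\}$. It divides $H_i$.

A *plan* for device $i$ is a deterministic causal rule for $H_i$ slots that polls only in the *grid slots* $1,g_i+1,2g_i+1,\dots$. Its *cost* and *rate* are its expected capped cost and expected number of polls, both per slot, on a stationary channel with initial age $1$.

**Lemma 6.** *There is an absolute constant $C_0$ such that, for each device, one can compute a menu of boundedly many plans, including the idle plan, with estimates $\hat c,\hat y\ge0$ of their costs and rates that satisfy the following.*

*(a) The estimates are accurate to within $C_0\varepsilon T_i$ and $C_0\varepsilon^6z_i$, respectively.*

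*(b) Take any policy and any interval of $H_i$ slots. Let $\bar c$ and $\bar y$ be the device's expected capped cost and polls per slot in this interval, given the past. Some mixture of menu plans has $\hat c\le\bar c+C_0\varepsilon T_i$ and $\hat y\le\bar y+C_0\varepsilon^6z_i$.*

*Proof:* Lemma 3 moves the polls onto the grid, and Lemma 5 compresses long grids. See Section V-E. ∎

For a set $\mathcal L$ of devices and $y\ge0$, define
$$V(y)=\min\Big\{\sum_{i\in\mathcal L}\hat c_i:\ \sum_{i\in\mathcal L}\hat y_i\le y+C_0\varepsilon^6K\Big\},$$
where the minimum is over one mixture of menu plans per device. This is a linear program, and it is feasible because $\sum_iz_i\le K$. The function $V$ is continuous and nonincreasing, with $0\le V=O(\varepsilon^{-5}T)$.

Consider any policy on an interval whose length is a multiple of every $H_i$, $i\in\mathcal L$. Let $\bar y_{\mathcal L}$ be its expected load on $\mathcal L$, given the past. Averaging Lemma 6(b) over subintervals and histories gives
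$$\mathbb E[\text{capped cost of }\mathcal L\text{ per slot}\mid\text{past}]\ge V(\bar y_{\mathcal L})-O(\varepsilon)T.\tag{5}$$
The next lemma attains this bound with the capacity left by other devices.

**Lemma 7.** *Let $\mathcal H$ and $\mathcal L$ be disjoint sets of devices. Let $s\le h$ be powers of two with $H_i\le\varepsilon^6h$ for $i\in\mathcal L$. Suppose that $\mathcal H$ has a policy of its own which, in each frame $f$ of $h$ slots, repeats a pattern of load $y_f$ whose length divides $s$. Assume that either*

*(i) $s\ge\varepsilon^{-12}$ and $g_i\ge s^2$ for all $i\in\mathcal L$, or*

*(ii) $s=1$, $K\ge\varepsilon^{-18}$ and $\mathcal H=\emptyset$.*

*Then there is a feasible policy for which $J^D_{\mathcal H\cup\mathcal L}$ is at most $O(\varepsilon)T$ plus the upper long-run average over frames of*
$$\mathbb E\big[\text{capped cost of }\mathcal H\text{ per slot in frame }f+V(K-y_f+\varepsilon^6)\big].$$

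*Proof:* The devices in $\mathcal L$ run independent plans with random phases. The virtual clock is stopped while excess requests are served. See Section V-F. ∎

**Theorem 1.** *Every instance of the model of Section III satisfies*
$$J^*\le\Big(1+O\big(\min\{\rho,1/K\}^{1/49}\big)\Big)J_{\rm rel},\qquad \rho=\max_i\rho_i.$$

*Proof:* Take the smallest permitted $\varepsilon$ with $\min\{\rho,1/K\}\le\varepsilon^{49}$. If there is none, Lemma 2 suffices. Let $I=\mathcal L$ contain all devices. By (5) and Lemma 4(a),
$$J_{\rm rel}\ge V(K)+U_I-O(\varepsilon)T.$$
If $K\ge\varepsilon^{-18}$, condition (ii) holds with $s=1$. Otherwise $\rho\le\varepsilon^{49}$, so $z_i\le\varepsilon^{31}$ and $g_i\ge\varepsilon^{-24}$. Condition (i) then holds with $s=\varepsilon^{-12}$. In both cases, Lemma 7 with $h=\varepsilon^{-6}\max_iH_i$ gives a feasible policy with $J^D_I\le V(K)+O(\varepsilon)T$. Lemmas 4(b) and 2 complete the proof. ∎

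If all $p_i\ge p_{\min}$, then $\rho\le1/(M\sqrt{p_{\min}})$. For fixed $p_{\min}>0$, it follows that $J^*/J_{\rm rel}\to1$ as $M\to\infty$, uniformly over $K$ and the channel memories. We have not optimized the exponent.

**Example.** The relaxed bound is not tight in general. Take $M=2$, $K=1$, $\lambda_i=0$ and $p_i=p$, with $1/p$ an integer. Successes can occur only in the slots of a Bernoulli($p$) process. The two ages are at least those measured from its last and second-last points, so $J^*\ge3/p$.

In the relaxed problem, let each device rest for $1/p$ slots after a success and then transmit until the next one. Its rate is $1/2$ and its average age is $(5+p)/(4p)$. Hence $J^*/J_{\rm rel}\ge6/(5+p)$.

### E. Near-Optimal Policy for Every Instance

We first define constants that depend only on $\varepsilon$. Let $\kappa_0=1$. For $0\le j<\varepsilon^{-3}$, apply Lemma 5 with $Q=2\varepsilon^{-18}\kappa_j^{-2}$ and $\zeta=\varepsilon^{12}\kappa_j$ to obtain $F_j$, $P_j$ and $H_{\min,j}$. Set
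$$s_j=\max\{P_j,\varepsilon^{-12}\},\qquad \kappa_{j+1}=\min\Big\{\frac{\kappa_j}2,\ \frac{\varepsilon^6}{F_j},\ \frac{\varepsilon^{25}}{8s_j^2}\Big\}.\tag{6}$$
Let $\bar T=\max_j\max\{H_{\min,j},F_js_j\}$. For a given instance, let $H$ be the power of two in $[\varepsilon^{-11}T,2\varepsilon^{-11}T)$.

**Algorithm 1 (Approximation scheme).** Carry out the first of Steps 1–3 that applies, and then Step 4.

1. If $K\ge\varepsilon^{-18}$, let $I=\mathcal L$ contain all devices and let $G=V(K)$. Let $\pi$ be the policy of Lemma 7(ii).
2. If $T<\bar T$, let $I$ contain all devices. Enumerate the feasible deterministic rules for $H$ slots. Let $G$ be their least expected capped cost per slot, on stationary channels with initial ages $1$. Let $\pi$ restart a minimizing rule every $H$ slots.
3. Otherwise, choose $j$ so that the scales $T_i$ in $(\kappa_{j+1}T,\kappa_jT]$ sum to at most $\varepsilon^3T$. Define the *light* and *heavy* devices by
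$$\mathcal L=\{i:T_i\le\kappa_{j+1}T\},\qquad \mathcal H=\Big\{i:T_i>\kappa_jT,\ p_i<\frac1{\varepsilon^3\kappa_j^2T}\Big\},$$
and put $I=\mathcal H\cup\mathcal L$. Enumerate the frame rules for $\mathcal H$ with parameters $H,F_j,P_j$ to find
$$G=\min\ \mathbb E\Big[\text{model cost of }\mathcal H+\frac1{F_j}\sum_fV\big(K-y(w_f)+\varepsilon^6\big)\Big].\tag{7}$$
Restart a minimizing rule every $H$ slots, and obtain $\pi$ from Lemma 7(i).
4. Output the policy $\pi'$ of Lemma 4(b) and the estimate $G+U_I$.

Equation (7) is the correction to Whittle's relaxation. The heavy devices keep the strict constraint. The light devices are relaxed, but only within each frame, so their budget follows the state of the heavy ones.

**Theorem 2.** *Consider the model of Section III with rational parameters of total binary length $n$. For every $\varepsilon>0$, one can compute, in time $C(\varepsilon)\,n^{O(1)}$, a feasible randomized policy $\pi'$ and a number $\hat J$ such that*
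$$J(\pi')\le(1+\varepsilon)J^*,\qquad |\hat J-J^*|\le\varepsilon J^*.$$
*Here $C$ is a computable function of $\varepsilon$ alone. The decision in slot $t$ takes expected time $C(\varepsilon)(n+\log t)^{O(1)}$.*

*Proof:* We show that $G$ is the optimal capped cost of $I$ up to $O(\varepsilon)T$, and that background slots suffice for the other devices. See Section V-G. ∎

**Remark.** Theorem 2 also holds for a weighted sum of ages with weights in $[1,R]$, with $C(\varepsilon/R)$ in place of $C(\varepsilon)$. One keeps the same scales and includes the weights in all costs. Every error bound is then multiplied by at most $R$, and the optimum is still at least $T/72$.

## V. Technical Proofs of Main Results

### A. Proof of Lemma 1

Extend the random polls to negative times. Let $W(t)$ be the distance from the last GOOD slot at or before $t$ to the latest strictly earlier slot in which one of these polls succeeds. Then $\delta\le A+W$.

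The channel is reversible. Given $A$, we may therefore run it backward from a GOOD slot. The next slot of the progression is at some distance $d\le L$, and it is GOOD with probability $p+(1-p)\lambda^d\ge p+(1-p)\lambda^L$. By monotone coupling, $W/L$ is stochastically at most a sum of $\nu$ independent return times to GOOD of the chain with parameters $(p,\lambda^L)$. Here $\nu$ is independent of these times and geometric with mean $1/x$.

A return time is one plus a possibly empty geometric BAD period. Its mean is $1/p$ and its second moment is $(1+2\omega')/p$, where $\omega'=(1-p)/(p(1-\lambda^L))\le\omega$. The claims follow from $\mathbb E\nu=1/x$ and $\mathbb E[\nu(\nu-1)]\le2/x^2$.

### B. Proof of Lemma 2

If every slot is a background slot, Lemma 1 and (3) give $J\le\sum_i(1+\omega_i+8T_i)\le9T$.

Now take a relaxed policy of finite cost $J$. Along a subsequence of horizons, the expected average age and polling rate of each device converge to limits $J_i$ and $y_i$. They satisfy $\sum_iJ_i\le J$ and $\sum_iy_i\le K$, and (2) gives $J_i\ge1+\omega_i$. We claim that
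$$J_i\ge\frac1{8p_iy_i}.\tag{8}$$

Call a slot *fresh* if $\delta_i\le2J_i$. By Markov's inequality, the expected fraction of fresh slots is asymptotically at least $1/2$. Each poll accounts for at most $2J_i$ fresh slots, so $1/2\le2J_iy_i$. This proves (8) when $p_i\ge1/2$.

Suppose that $p_i<1/2$. The first poll after a refresh succeeds with probability $p_i$. If it fails, so do all polls before the next refresh. If it succeeds, the polls before the next refresh account in expectation for at most $1/(1-\lambda_i)+2J_i$ fresh slots. By (1), this is at most $\omega_i+2J_i\le3J_i$. Hence $1/2\le3p_iy_iJ_i$, and (8) follows.

By the Cauchy–Schwarz inequality, $S^2/K\le\sum_i1/(p_iy_i)\le8J$. Thus $T\le8\Xi\le72J$.

### C. Proof of Lemma 3

*Coupling.* Fix a device. Let $X_j$ and $Y_j$ be the real and virtual outcomes of its $j$th poll, with $1$ denoting GOOD. Let $Y_0$ be the virtual initial state, and put $\tau_0=t_0=0$. Write $k_j=\tau_j-\tau_{j-1}$ and $e_j=t_j-t_{j-1}-k_j\ge0$.

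Given all earlier draws, take independent variables
$$R_j\sim\mathrm{Bern}(1-\lambda^{k_j}),\qquad R_j'\sim\mathrm{Bern}(1-\lambda^{e_j}),\qquad Z_j\sim\mathrm{Bern}(p),$$
except that $R_1'=1$. Set
$$(X_j,Y_j)=\begin{cases}(Z_j,Z_j),&R_j=1,\\(Z_j,Y_{j-1}),&R_j=0,\ R'_j=1,\\(X_{j-1},Y_{j-1}),&R_j=R'_j=0.\end{cases}$$
Then $Y_j$ follows the $k_j$-step transition law from $Y_{j-1}$. The variable $X_1$ is stationary, and each later $X_j$ follows the $(t_j-t_{j-1})$-step law from $X_{j-1}$. By admissibility, these are also the conditional laws of the actual observations. The scheduler thus realizes the coupling by observing $X_j$ and drawing the other variables conditionally on it. Every virtual outcome has its prescribed law given the earlier outcomes of all devices, so the whole virtual system has its prescribed law.

*Faults.* Consider only polls with $\tau_j\le N$. Call $j$ a *fault* if $R_j=0$, $R'_j=1$ and $Z_j=0$. For a fault $j$, let $j'$ be the last poll with $R_j=\dots=R_{j'}=0$, and put $\Lambda_j=\tau_{j'}-\tau_{j-1}$. For other polls, put $\Lambda_j=0$.

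There are no faults if $\lambda=0$. If $\lambda>0$, the process
$$\lambda^{-(\tau_r-\tau_{j-1})}\,\mathbf 1\{R_j=\dots=R_r=0\},\qquad r\ge j,$$
is a nonnegative martingale of mean one, given the draws before poll $j$ together with $R'_j$ and $Z_j$. The conditional probability that $\Lambda_j\ge v$ is hence at most $\lambda^v$.

For $j\ge2$, the event $\{R_j'=1,Z_j=0\}$ has conditional probability at most $(1-p)(1-\lambda)e_j$. For $j=1$, it has probability $1-p$. Summing over $v$ and $j$ and using (1), we obtain
$$\mathbb E\sum_j\Lambda_j\le T_i+\mathbb E\ell,\qquad \mathbb E\sum_j\Lambda_j^2\le\frac{2T_i}{1-\lambda}+2T_i\,\mathbb E\ell.\tag{9}$$

*Lost successes.* Let $C^Y=C_i^{\rm virt}(N)$. Let $C^X$ be the capped cost obtained by placing the real successes at their virtual times. Treat slot $0$ as a success in both systems. A *gap* runs from a success to the slot before the next success, or to slot $N$. A gap of length $x$ costs
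$$\varphi(x)=\sum_{v=1}^x\min\{v,D\}\ge\tfrac12x\min\{x,D\}.\tag{10}$$
Since slot $0$ is included, the gap costs sum to the capped cost plus one.

Suppose that the last virtual success up to slot $t$ is poll $r$, and that $X_r=0$. Let $r_0$ be the last index at most $r$ with $R_{r_0}=1$, or $0$ if there is none. If $r_0\ge1$, then $X_{r_0}=Y_{r_0}=1$. So the first $j>r_0$ with $X_j=0$ is the first fault after $r_0$, and $j-1$ is a real success. At slot $t$, the real age exceeds the virtual age by at most $\tau_r-\tau_{j-1}\le\Lambda_j$. Charge this excess to $j$. In all other slots there is no excess.

For a charged fault, $Y_j=\dots=Y_{j'}=1$. The slots charged to it lie in $[\tau_j,\tau_{j'})$ or in the virtual gap that starts at $\tau_{j'}$. Let $\Gamma_j$ be the length of that gap, capped at $D$. Only its first $\Gamma_j$ slots can have a capped excess. Therefore
$$C^X\le C^Y+\sum_{j\text{ charged}}\Lambda_j\big(\min\{\Lambda_j,D\}+\Gamma_j\big).\tag{11}$$
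Different charged faults have different gaps, so (10) gives $\sum_j\Gamma_j^2\le2(C^Y+1)$.

*Part (a).* By (9) and (11), $\mathbb EC^X\le\mathbb EC^Y+2D(T_i+\mathbb E\ell)$. Moving the successes to their real times lengthens the gaps by $\ell$ slots in total, and each added slot costs at most $D$. This proves (a).

*Part (b).* Here $\ell\le N/L$. By (9), (11) and the Cauchy–Schwarz inequality,
$$\mathbb EC^X\le\mathbb EC^Y+O(L^{-1/2})(T_iN+\mathbb EC^Y)+o(N).$$
A gap of length $x$ between real successes receives $e\le\lceil x/L\rceil\le x$ inserted slots. Its cost grows by at most $2e\min\{x,D\}$. At most $N/L$ gaps have $e>0$. By (10) and the Cauchy–Schwarz inequality, the total growth is at most
$$\frac2L\sum x\min\{x,D\}+2\sum_{e>0}\min\{x,D\}\le\frac{4(C^X+1)}L+2\sqrt{\frac{2N(C^X+1)}L}.$$
This is $O(L^{-1/2})(N+C^X)$, which proves (b) because $T_i\ge1$.

### D. Proof of Lemma 5

Put $\eta=\zeta/(4Q^2)$. Fix a frame and condition on the past. For each poll of device $i$ in the frame, let $k$ be the distance to its previous poll in the frame. For the first poll, use the distance to the slot preceding the frame. Define
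$$\bar q_i=\frac1h\,\mathbb E\sum_{\text{polls of }i}(1-\lambda_i^k).$$

*One pattern matches the expected yields.* Choose powers of two $P'\ge2/\eta$ and $P''>4Q^2(Q+1)/\eta^2$, and let $P=P'P''$. Cut the random schedule of the frame into blocks of $P'$ slots and select a block uniformly. Its expected load is $\bar y_f$. Its expected yield lies in $[\bar q_i-1/P',\bar q_i]$, because at most one term per block is omitted.

Take $P''$ independent copies of this random block. By Chebyshev's inequality and a union bound, with positive probability their average load and all $m$ average yields are within $\eta/2$ of their means. Concatenating the blocks raises each yield by at most $1/P'$. Hence some pattern $w$ satisfies
$$|q_i(w)-\bar q_i|\le\eta\ \text{ for all }i,\qquad y(w)\le\bar y_f+\eta.\tag{12}$$
If the policy repeats a pattern throughout the frame, that pattern itself satisfies (12).

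*The yields determine the resets.* Suppose that all $m$ channels are BAD in the slot preceding the frame. Up to and including its first success in the frame, each poll of device $i$ succeeds with conditional probability $p_i(1-\lambda_i^k)\le Q/H$. There are at most $mh$ polls. With $\xi=Q^2/F$, some device succeeds with probability at most $\xi$, and at least two succeed with probability at most $\xi^2$.

The probability that $i$ succeeds is the expected sum of $p_i(1-\lambda_i^k)$ over its polls up to the first success. Including the later polls adds at most $p_ih\xi\le\xi^2$. Thus $i$ alone succeeds with probability $p_ih\bar q_i+O(\xi^2)$. By (12), the law of the set of reset devices is within total variation distance $O(m\xi^2)+\xi\eta$ of its law in the model under $w$.

*Coupling.* In each frame, choose such a pattern from the past and couple the real and model resets maximally. By stationarity, the probability that some channel is GOOD in a slot preceding some frame is at most $Q^2F/H$. The total probability of disagreement is therefore at most
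$$Q^2F/H+O(Q^5/F)+Q^2\eta.$$
This is at most $\zeta$ if we first choose $F$ and then $H_{\min}$ large enough.

For (a), both runs use the same frame rule, so their patterns coincide until the first disagreement. For (b), the model resets always have the model's conditional law given the chosen pattern and the past. The model run is thus a run of a randomized, history-dependent rule in a finite decision tree. Drawing the decision at each node in advance expresses it as a mixture of frame rules.

### E. Proof of Lemma 6

Condition on the past and treat the other channels as private randomness. The policy becomes a randomized rule for one device with a given initial channel state. Lowering the initial age to $1$ cannot increase its cost. We first find a mixture of plans with cost at most $\bar c+O(\varepsilon)T_i$ and rate at most $\bar y$.

Suppose that $\bar y\le z_i/\varepsilon$. Regard the rule as virtual. Execute each poll in the first grid slot that keeps the lateness nonnegative and nondecreasing, and stop at slot $H_i$. Each poll adds at most $g_i-1\le\varepsilon^7/z_i$ to the lateness, so $\mathbb E\ell\le\varepsilon^6H_i$. By Lemma 3(a), the cost per slot grows by at most
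$$3D_i(T_i/H_i+\varepsilon^6)=O(\varepsilon)T_i.$$
The result is a randomized rule on the grid of a stationary channel, which is a mixture of plans. Its rate is at most $\bar y$.

Suppose instead that $\bar y>z_i/\varepsilon$. Poll each grid slot independently with probability $g_iz_i/\varepsilon$. This number is below $\bar y\le1$ if $g_i=1$, and at most $\varepsilon^6$ otherwise. The rate is $z_i/\varepsilon<\bar y$. By Lemma 1, the cost is at most $\mathbb E\min\{A,D_i\}+\varepsilon T_i$.

On the other hand, $\bar c$ is at least the cost of polling in every slot from the given initial state. Applying Lemma 3(a) to that rule with no lateness, and then (2), gives
$$\bar c\ge\mathbb E\min\{A,D_i\}-\frac{D_i^2+3D_iT_i}{H_i}=\mathbb E\min\{A,D_i\}-O(\varepsilon)T_i.$$
So the required mixture exists in both cases.

It remains to bound the size of the menu. On the grid, the channel has parameters $(p_i,\lambda_i^{g_i})$, and a plan has $H'=H_i/g_i$ steps. Since $g_i>\varepsilon^7/(2z_i)$, we have $p_iH'\le2\varepsilon^{-18}$. Use Lemma 5 for one device and one poll per step, with $Q=2\varepsilon^{-18}$ and $\zeta=\varepsilon^{13}$.

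If $H'<H_{\min}$, let the menu contain all plans and evaluate them directly. Otherwise, let it contain all frame rules, with their model costs and rates as estimates. Measuring ages in original slots, the argument for (4) gives cost errors of $O(\zeta H_i)=O(\varepsilon)T_i$. The rate errors are $O(\zeta/g_i)=O(\varepsilon^6)z_i$. Parts (a) and (b) now follow from the corresponding parts of Lemma 5.

### F. Proof of Lemma 7

*Virtual policy.* Take stationary virtual channels, and let $\mathcal H$ follow its own policy. Divide time into *rounds* of $s$ slots. At the start of frame $f$, take mixtures that attain $V(K-y_f+\varepsilon^6)$. By Lemma 6(a), their true total cost is at most this value plus $O(\varepsilon)T$. Their true total rate is at most $K-y_f+O(\varepsilon^6)K$.

In case (ii), mix in the idle plan with probability $O(\varepsilon^6)$ to bring the total rate down to at most $(1-\varepsilon^6)K$. This adds $O(\varepsilon^6)\sum_iD_i=O(\varepsilon)T$ to the cost.

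Each device $i\in\mathcal L$ waits for a number of rounds drawn uniformly from $\{0,\dots,H_i/s-1\}$. It then runs independently drawn plans from its mixture for as long as a whole plan fits in the frame. At most $2H_i$ slots are left uncovered, at a cost of at most $2H_iD_i\le2\varepsilon T_ih$. Initial ages add at most $D_i^2=\varepsilon T_iH_i$ per plan. The virtual policy therefore satisfies the claimed cost bound.

Since $s$ divides $g_i$, a device in $\mathcal L$ requests a poll only in the first slot of a round. Condition on the whole virtual run of $\mathcal H$. The devices in $\mathcal L$ are then independent. Because of its random phase, each requests a poll in a given round with probability at most $s$ times its rate. The number $B_r$ of requests in round $r$ is a sum of independent indicators, so $\operatorname{Var}B_r\le\mathbb EB_r$. The pattern of $\mathcal H$ leaves $\Phi_r=(K-y_f)s$ positions free in the round.

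*Execution.* Keep the polls of $\mathcal H$ in their positions within the round, and place the requests in the free positions. Append
$$b_r=\big\lceil(B_r-\Phi_r)^+/K\big\rceil+\mathbf 1\{s>1\}$$
slots for the remaining requests. The resulting policy is feasible.

Let $L_r=\sum_{r'<r}b_{r'}$. A poll of $\mathcal H$ in round $r$ has lateness $L_r$. A request in that round has lateness in $[L_r,L_{r+1}+s-1]$. In case (ii), the lateness is thus nondecreasing for each device. In case (i), the device's next request comes at least $g_i/s\ge s$ rounds later. Every round has $b_r\ge1$, so that request has lateness at least $L_{r+1}+s-1$. The execution is admissible in both cases.

In case (i), we have $\mathbb EB_r\le\Phi_r+O(\varepsilon^6)Ks$. Hence
$$\mathbb Eb_r\le2+O(\varepsilon^6)s+O(\sqrt s)=O(\varepsilon^6)s.$$
In case (ii), Chebyshev's inequality gives
$$\mathbb Eb_r\le\Pr[B_r>K]+\frac{\mathbb E(B_r-K)^+}K\le\frac1{\varepsilon^{12}K}+\frac1{\sqrt K}=O(\varepsilon^6).$$
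So $\mathbb E\ell\le O(\varepsilon^6)N+O(s)$ for every device. By Lemma 3(a), the execution adds at most $O(\varepsilon^6)\sum_iD_i=O(\varepsilon)T$ to the long-run capped cost.

### G. Proof of Theorem 2

We verify three statements for Algorithm 1:

- **(P1)** Every feasible policy has $J^D_I\ge G-O(\varepsilon)T$.
- **(P2)** The policy $\pi$ is feasible and has $J^D_I(\pi)\le G+O(\varepsilon)T$.
- **(P3)** $\sum_{i\notin I}\varepsilon^{-2}/(p_ix_i)=O(\varepsilon)T$.

Together with Lemma 4, they give
$$G+U_I-O(\varepsilon)T\le J^*\le J(\pi')\le(1+O(\varepsilon))G+U_I+O(\varepsilon)T.$$
Since $T\le72J^*$, both accuracy claims follow after dividing $\varepsilon$ by an absolute constant. In Steps 1 and 2, (P3) is vacuous.

*Step 1.* Statement (P1) follows from (5), and (P2) follows from Lemma 7 with $h=\varepsilon^{-6}\max_iH_i$.

*Step 2.* Consider a feasible policy on an interval of $H$ slots, condition on the past, and lower the initial ages to $1$. Lemma 3(a), with no lateness, turns it into a feasible randomized rule on stationary channels. The cost per slot grows by at most $\sum_i3D_iT_i/H=O(\varepsilon)T$. The new rule costs at least $G$, which proves (P1). When the best rule is restarted, initial ages add at most $\sum_iD_i^2/H\le\varepsilon T$ per slot. This proves (P2).

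*Step 3: the partition.* A suitable $j$ exists because the $\varepsilon^{-3}$ intervals are disjoint. Write $\kappa,F,s$ for $\kappa_j,F_j,s_j$, and let $h=H/F$.

By (3), the devices with scales in $(\kappa_{j+1}T,\kappa T]$ contribute at most $8\varepsilon T$ to (P3). Every other device outside $I$ has $x_i\ge\kappa$ and $1/p_i\le\varepsilon^3\kappa^2T$, so it contributes at most $\varepsilon\kappa T$. There are at most $1/\kappa$ such devices. This proves (P3).

Next, $|\mathcal H|\le1/\kappa$, $K<\varepsilon^{-18}$, and $p_iH\le2\varepsilon^{-14}\kappa^{-2}$ for $i\in\mathcal H$. Since $H\ge T\ge\bar T$, Lemma 5 applies to $\mathcal H$, and $s\le h$. For $i\in\mathcal L$, equations (3) and (6) give
$$H_i\le\kappa_{j+1}H\le\varepsilon^6h,\qquad z_i\le8\varepsilon^{-18}\kappa_{j+1}\le\varepsilon^7/s^2.$$
Thus $g_i\ge s^2$, and Lemma 7(i) applies.

In either coupling of Lemma 5, equation (4) bounds the total error in the heavy costs by $O(\zeta H/\kappa)=O(\varepsilon)T$. The event on which the coupling fails changes the expected average of the $V$ terms by at most $\zeta\max V=O(\varepsilon)T$.

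*Step 3: the lower bound.* Take any feasible policy and any episode of $H$ slots, and lower the initial heavy ages to $1$. Let $\bar y_f$ be the expected heavy load in frame $f$, given the past. By feasibility, the conditional expected light load is at most $K-\bar y_f$. By (5), the conditional light cost per slot is at least $V(K-\bar y_f)-O(\varepsilon)T$.

Apply Lemma 5(b). When the coupling succeeds, $y(w_f)\le\bar y_f+\varepsilon^6$, and so
$$V(K-\bar y_f)\ge V\big(K-y(w_f)+\varepsilon^6\big).$$
Up to $O(\varepsilon)T$, the expected capped cost per slot of the episode is therefore at least the objective in (7) for some mixture of frame rules. That objective is at least $G$, which proves (P1).

*Step 3: the upper bound.* The minimizing rule ignores earlier episodes, and the channels are stationary. Lemma 5(a) therefore applies to every episode. Initial heavy ages add at most $\sum_iD_i^2/H\le\varepsilon T$ per slot. The long-run average in Lemma 7 is thus at most $G+O(\varepsilon)T$, which proves (P2).

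*Running time.* All scales have $n^{O(1)}$ bits, apart from factors that depend on $\varepsilon$. Choosing them requires only constant-factor approximations. Each menu has bounded size. In Step 2, both $M\le T<\bar T$ and $H$ are bounded. In Step 3, the numbers of heavy devices, patterns and frames are bounded. Hence every enumeration has bounded size, and boundedly many linear programs of size $C(\varepsilon)n^{O(1)}$ are solved.

Each rule is evaluated on a decision tree of bounded size. For the stated errors, its transition probabilities are needed only to an additive precision that depends on $\varepsilon$. Repeated squaring with polynomially many bits computes $\lambda_i^{g_i}$ to this precision. The same method evaluates $\mathbb E(A_i-D_i)^+=\omega_i\beta_i^{D_i-1}$ to within $\varepsilon T_i$.

Online, the policy updates counters and draws random variables. Only the draws in Lemma 3 need comment. Their probabilities are ratios of fixed polynomials in $p_i$, $\lambda_i^k$ and $\lambda_i^e$, with $k,e\le t$. Each denominator is the probability of an observed outcome, which is at least $\min\{1-\alpha_i,1-\beta_i\}$. The probabilities can thus be computed to $d$ binary digits in time $(n+d+\log t)^{O(1)}$. Comparing them with a uniform variable revealed one bit at a time gives exact samples in the claimed expected time. This completes the proof.

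## VI. Conclusion

We have shown that the minimum total AoI over partially observed, nonnegatively correlated Gilbert–Elliott channels can be approximated to any fixed accuracy in polynomial time, under the strict bandwidth constraint and for arbitrary mixing times. Whittle's relaxed bound is nearly tight when $K$ is large or all square-root shares are small. In the remaining instances, it suffices to control a bounded number of devices jointly.

Several questions are not settled here. Our partition uses the fact that a device with a small share of the cost also has a short time scale, which fails for arbitrary weights. The coupling in Lemma 3 uses two channel states and nonnegative correlation. It also remains to determine whether the running time can be made polynomial in $1/\varepsilon$.
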